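# Exact Order of Discrete Approximations in the Mayer Problem with Second Order Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Mayer problem for $x''\in F(x,x')$ with bounded right-hand side and bounded sets of initial positions and velocities. On a uniform grid of step $\delta$, we replace $x''$ by the second difference and $x'$ by a fixed combination of first differences, whose weights form a quadrature rule of order $p$. For convex problems satisfying a Slater-type condition, with state constraints inactive at the two ends of some optimal arc, the error in the optimal value is $O(\delta^{2p/(p+1)})$. No smoothness or strong convexity is required. Two examples in $\mathbb R^4$ show that the exponent is exact for every choice of weights. In particular, central differences have order $4/3$, and none of these schemes has order two on the whole class. Order two does hold when $F$ is independent of the velocity. The same estimates hold for the reachable sets of Lipschitz convex-valued inclusions with semiconcave Hamiltonian.

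**Keywords:** Second order differential inclusion, discrete approximation, convex graph, order of convergence.

## 1 Introduction

Discrete approximations are used both to derive optimality conditions for differential inclusions and to compute optimal values [6], [9]. Çiçek and Mahmudov [3] apply them to the problem

$$\text{minimize }\ \varphi(x(1),x'(1)),\tag{1}$$
$$x''(t)\in F(x(t),x'(t))\quad\text{a.e. } t\in[0,1],\tag{2}$$
$$x(0)\in M,\qquad x'(0)\in N,\tag{3}$$

where $F:\mathbb R^{2n}\to P(\mathbb R^n)$ has convex graph. They replace $x'$ and $x''$ by first and second difference operators and pass formally to the limit. We ask how accurate such a replacement is, and how much is gained by keeping the second difference and improving the formula for $x'$.

For Lipschitz convex-valued inclusions, the Euler scheme has order one (Dontchev and Farkhi [4]). First order estimates are also known under state constraints [1] and for value functions with nonsmooth Hamiltonians [11]. The closest higher order results are due to Veliov, who treated strongly convex inclusions with smooth support function [12], linear inclusions [13], and classes of smooth control systems [14]. Second order estimates under smoothness and coercivity are proved in [5]. These hypotheses exclude a general convex graph, which may have both corners and flat faces. For such graphs we know of no earlier estimate beyond order one for a fixed difference formula.

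Let $\delta=1/m$, $t_k=k\delta$, $\tau_k=t_k+\delta/2$ and $I_k=[t_k,t_{k+1})$. For vectors $x_0,\dots,x_{m+1}$, where $x_{k+1}$ represents $x(\tau_k)$, put
$$\Delta x_k=\frac{x_{k+1}-x_k}{\delta},\qquad \Delta^2x_k=\frac{\Delta x_{k+1}-\Delta x_k}{\delta}.$$
A *stencil* is a family of real numbers $\beta=(\beta_l)_{|l|\le r}$, $r\ge1$, with sum one. The discrete-approximation problem is

$$\text{minimize }\ \varphi\big(\tfrac12(x_m+x_{m+1}),\Delta x_m\big),\tag{4}$$
$$\Delta^2x_k\in F\Big(x_{k+1},\sum_l\beta_l\Delta x_{k+l}\Big),\quad k=0,\dots,m-1,\tag{5}$$
$$\tfrac12(x_0+x_1)\in M,\qquad \Delta x_0\in N.\tag{6}$$

In (5), an index $k+l$ outside $[0,m]$ is replaced by the nearer of $0$ and $m$. The choice $\beta_0=1$ gives the difference operators of [3]. We have centred the positions so that they cause no first order error. Let $V_0$ and $V_\delta$ be the infima in (1)–(3) and (4)–(6).

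The *order* of a stencil is the largest integer $p$ such that
$$\sum_l\beta_lQ(l)=\int_0^1Q(s)\,ds$$
for all polynomials $Q$ of degree less than $p$. It is finite, since equality fails for $Q(s)=\prod_l(s-l)^2$. We prove that the exact order of convergence on the class of regular convex problems defined below is $2p/(p+1)$. Some cases are as follows.

| Formula for the velocity | $p$ | Order of convergence |
|---|---|---|
| forward: $\Delta x_k$ | 1 | 1 |
| central: $(\Delta x_k+\Delta x_{k+1})/2$ | 2 | 4/3 |
| five-point: $(-\Delta x_{k-1}+7\Delta x_k+7\Delta x_{k+1}-\Delta x_{k+2})/12$ | 2 | 4/3 |
| $(5\Delta x_{k-2}-16\Delta x_{k-1}+23\Delta x_k)/12$ | 3 | 3/2 |
| $(-\Delta x_{k-1}+13\Delta x_k+13\Delta x_{k+1}-\Delta x_{k+2})/24$ | 4 | 8/5 |

The last four schemes all have interior truncation error $O(\delta^2)$ on smooth arcs, yet their orders differ. The usual fourth order formula for $x'$, in the third row, gains nothing over the central difference. The Adams–Bashforth weights realize every $p$, so explicit schemes reach orders arbitrarily close to two.

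We write $z=(x,u)$ and use the standard notation
$$\operatorname{gph}F=\{(z,v):v\in F(z)\},\qquad \operatorname{dom}F=\{z:F(z)\ne\emptyset\},$$
$$H_F(z,v^*)=\sup\{\langle v,v^*\rangle:v\in F(z)\}.$$
The closed ball is denoted by $B(z,\rho)$. **Throughout, $M$ and $N$ are nonempty, and these sets and all values of $F$ lie in $B(0,\Lambda)$.**

**Definition 1.1.** Problem (1)–(3) is *convex* if $\operatorname{gph}F$ is closed and convex, $M$ and $N$ are convex, and $\varphi$ is proper and convex. A convex problem is *regular* if

(i) some feasible arc $\bar x$ satisfies $(\bar x(t),\bar x'(t))\in\operatorname{int}\operatorname{dom}F$ for all $t\in[0,1]$, and $\varphi$ is finite and continuous at $(\bar x(1),\bar x'(1))$;

(ii) some optimal arc $\tilde x$ satisfies $(\tilde x(t),\tilde x'(t))\in\operatorname{int}\operatorname{dom}F$ at $t=0$ and $t=1$.

Thus the state constraint $(x,x')\in\operatorname{dom}F$ may be active inside the time interval, and $\varphi$ may include terminal constraints. For non-convex problems we use the following hypothesis.

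**Condition I.** On $B(0,5\Lambda)\subset\mathbb R^{2n}$, the mapping $F$ has nonempty convex compact values and is Lipschitz in the Hausdorff metric. Moreover, for some $\Lambda_1\ge0$, the function $H_F(z,v^*)-\Lambda_1|z|^2$ is concave on this ball for every unit vector $v^*$.

Section 2 adapts Filippov's iteration [7] and Robinson's convex combination argument [10] to our schemes. Section 3 proves the error estimates by averaging trajectories over times of length $\varepsilon$. Averaging costs $\varepsilon^2$ and leaves a difference error $\delta^p\varepsilon^{1-p}$. Combining convexity with mollification in this way follows an idea of Krylov for Bellman equations [8]. The factor $p/(p+1)$ is also familiar from linear hyperbolic schemes with rough data [2]. Section 4 constructs the convex problems showing that the balance cannot be improved.

## 2 Correction of Almost Feasible Trajectories

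We treat the continuous and discrete problems together. Let $S_0=W^{2,1}([0,1];\mathbb R^n)$, and let $S_\delta$ consist of those $x\in S_0$ for which $x''$ is constant on every $I_k$. The relations
$$x(t_k)=\tfrac12(x_k+x_{k+1}),\qquad x'(t_k)=\Delta x_k,\qquad x''|_{I_k}=\Delta^2x_k$$
identify grid functions with elements of $S_\delta$, and $x_{k+1}=x(t_k)+\frac\delta2x'(t_k)$. Define the linear operators
$$Z_0x(t)=(x(t),x'(t)),\qquad Z_\delta x(t)=\Big(x_{k+1},\sum_l\beta_l\Delta x_{k+l}\Big)\quad(t\in I_k).$$

For $h\in\{0,\delta\}$, an arc $x\in S_h$ is *$h$-feasible* if it satisfies (3) and $x''\in F(Z_hx)$ a.e. Then $V_h$ is the infimum of $J(x)=\varphi(Z_0x(1))$ over the $h$-feasible arcs. An *$h$-function* is a measurable function if $h=0$, and a function constant on every $I_k$ if $h=\delta$.

An arc satisfying (3) and $|x''|\le\Lambda$ is called a *$\Lambda$-arc*. Feasible arcs are $\Lambda$-arcs. Since $\sum\beta_l=1$, every $\Lambda$-arc $x\in S_h$ satisfies
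$$|Z_0x(t)|\le4\Lambda,\qquad |Z_hx(s)-Z_0x(t)|\le C(h+|s-t|).\tag{7}$$
In Sections 2 and 3, constants $C$ depend only on the problem and the stencil, and $\delta$ is sufficiently small.

**Lemma 2.1.** If $\operatorname{gph}F$ is convex and $B(z_0,2\rho)\subset\operatorname{dom}F$, then $F$ is Lipschitz on $B(z_0,\rho)$ with constant $2\Lambda/\rho$.

**Proof.** Take distinct $z_1,z_2\in B(z_0,\rho)$ and $v_1\in F(z_1)$. Put $z_3=z_2+\rho(z_2-z_1)/|z_2-z_1|$ and choose $v_3\in F(z_3)$. Then $z_2=(1-\lambda)z_1+\lambda z_3$ with $0<\lambda\le\min\{1,|z_2-z_1|/\rho\}$. The point $(1-\lambda)v_1+\lambda v_3$ belongs to $F(z_2)$ and is within $2\Lambda\lambda$ of $v_1$. ∎

**Lemma 2.2.** Let $\Phi(t,z)$ have nonempty convex compact values, be an $h$-function of $t$, and be $L$-Lipschitz in $z\in\mathbb R^{2n}$. Suppose that $x\in S_h$ and
$$\eta=\int_0^1\operatorname{dist}\big(x''(t),\Phi(t,Z_hx(t))\big)\,dt<\infty.$$
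Then there is $y\in S_h$ with $Z_0y(0)=Z_0x(0)$, $y''\in\Phi(t,Z_hy)$ a.e., and $\|y''-x''\|_1\le C\eta$. The constant and the required smallness of $\delta$ depend only on $L$ and $\beta$.

**Proof.** We may assume $L>0$. If $e\in S_h$ and $Z_0e(0)=0$, then
$$|Z_he(t)|\le C_\beta\int_0^{\min(1,t+rh)}|e''(s)|\,ds.\tag{8}$$
Put $\gamma=4LC_\beta$ and $\|f\|_*=\int_0^1e^{-\gamma t}|f(t)|\,dt$. When $e^{\gamma rh}\le2$, Fubini's theorem gives $L\|Z_he\|_*\le\frac12\|e''\|_*$.

Starting with $y^0=x$, let $y^{j+1}\in S_h$ have the initial data of $x$, and let $(y^{j+1})''(t)$ be the projection of $(y^j)''(t)$ onto $\Phi(t,Z_hy^j(t))$. Then $\|(y^1-y^0)''\|_*\le\eta$ and
$$\|(y^{j+2}-y^{j+1})''\|_*\le L\|Z_h(y^{j+1}-y^j)\|_*\le\tfrac12\|(y^{j+1}-y^j)''\|_*.$$
The limit satisfies the inclusion, and $\|y''-x''\|_1\le2e^\gamma\eta$. ∎

**Lemma 2.3.** Let the problem be convex and satisfy (i) of Definition 1.1. Let $x\in S_h$ be a $\Lambda$-arc. Suppose that $h$-functions $a,b$, a vector $d$ and a number $\eta>0$ satisfy
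$$x''-a\in F(Z_hx-b)\ \text{ a.e.},\qquad \|a\|_1+\|b\|_\infty+|d|\le\eta.$$
Then there are an $h$-feasible arc $\hat x$ and $\lambda\in(0,1)$ such that
$$\lambda\le C\eta,\qquad\|Z_h\hat x-Z_hx\|_\infty\le C\eta,$$
$$J(\hat x)\le(1-\lambda)\varphi(Z_0x(1)-d)+C\lambda.$$

**Proof.** Write $\bar z=Z_0\bar x$. Choose $\rho>0$ so that $B(\bar z(t),2\rho)\subset\operatorname{dom}F$ for all $t$ and $\varphi$ is bounded above on $B(\bar z(1),\rho)$.

For $h=0$, put $\bar x_h=\bar x$ and $\bar z_h=\bar z$. For $h=\delta$, let $\bar x_h$ have the initial data of $\bar x$, and on $I_k$ let $\bar x_h''$ be the mean of $\bar x''$ and $\bar z_h=\bar z(t_k)$. Lemma 2.1 and the convexity of the values of $F$ give
$$\operatorname{dist}(\bar x_h'',F(\bar z_h))+|Z_h\bar x_h-\bar z_h|+|Z_0\bar x_h(1)-\bar z(1)|\le Ch.$$

Let $\pi_t$ be the projection onto $B(\bar z_h(t),\rho)$. For a constant $\kappa>0$ to be fixed, set $q=\kappa/\eta$ and
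$$\Phi(t,z)=F\big(\pi_t(z+qb(t))\big)-qa(t).$$
This mapping is $2\Lambda/\rho$-Lipschitz in $z$. Applying Lemma 2.2 to $\bar x_h$ gives a solution $y$ with $\|y''-\bar x_h''\|_1\le C(\kappa+h)$. By (8),
$$\|Z_hy+qb-\bar z_h\|_\infty+|Z_0y(1)+qd-\bar z(1)|\le C(\kappa+h).$$
Fix $\kappa$ so that the right side is at most $\rho$ for small $\delta$. The projection is then inactive, and
$$(Z_hy+qb,\ y''+qa)\in\operatorname{gph}F.$$

Put $\lambda=1/(1+q)\le\eta/\kappa$ and $\hat x=(1-\lambda)x+\lambda y$. Combine the last point with $(Z_hx-b,x''-a)\in\operatorname{gph}F$, using weights $\lambda$ and $1-\lambda$. Since $\lambda q=1-\lambda$, the result is $(Z_h\hat x,\hat x'')$. The initial conditions hold by convexity of $M$ and $N$, so $\hat x$ is $h$-feasible. The estimate for $Z_h\hat x-Z_hx$ follows because $Z_hx$ and $Z_hy$ are bounded. Finally,
$$Z_0\hat x(1)=(1-\lambda)(Z_0x(1)-d)+\lambda(Z_0y(1)+qd),$$
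and convexity of $\varphi$ gives the cost estimate. ∎

## 3 Error Estimates for the Discrete-approximation Problem

The next lemma passes from continuous arcs to discrete ones and back. It does not involve $F$.

**Lemma 3.1.** Let $\{h,h'\}=\{0,\delta\}$. Let $\varepsilon\le1/(2r+10)$ be a positive integer multiple of $\delta$, and put $T=[(r+4)\varepsilon,\,1-(r+4)\varepsilon)$. For every $\Lambda$-arc $x\in S_h$ there are a $\Lambda$-arc $y\in S_{h'}$ and absolutely continuous probability measures $\nu_t$ on $[0,1]\cap[t-3\varepsilon,t+3\varepsilon]$ such that

(a) $y''(t)=\int x''\,d\nu_t$, and $\hat z(t):=\int Z_hx\,d\nu_t$ is an $h'$-function;

(b) $Z_0y(0)=Z_0x(0)$ and $|Z_0y(1)-Z_0x(1)|\le C\varepsilon^2$;

(c) $|Z_{h'}y-Z_hx|+|\hat z-Z_hx|\le C\varepsilon$ on $[0,1)$;

(d) on $T$, the position and velocity components of $Z_{h'}y-\hat z$ are bounded by $C\varepsilon^2$ and $C\delta^p\varepsilon^{1-p}$, respectively.

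**Proof.** Extend $x''$ to $[-1,2]$ by even reflection at $0$ and $1$, and extend $x$ by integration. If $G$ is an even probability density supported in $[-2\varepsilon,2\varepsilon]$, then on $[-\delta,1+\delta]$
$$|G*x-x|\le2\Lambda\varepsilon^2,\qquad |G*x'-x'|\le2\Lambda\varepsilon,\tag{9}$$
and the reflection gives
$$(G*x')(0)=x'(0),\qquad (G*x')(1)=x'(1).\tag{10}$$

Let $G_\varepsilon$ be a fixed smooth even probability density rescaled to $[-\varepsilon,\varepsilon]$, and let $U_\delta$ be the uniform density on $[-\delta/2,\delta/2]$. Put $K=U_\delta*U_\delta*G_\varepsilon$. This density is even, is supported in $[-2\varepsilon,2\varepsilon]$, and satisfies $|K^{(p)}|\le C\varepsilon^{-p-1}$. Let $\mu_t$ be the image of $K(t-s)\,ds$ under the reflections that fold $[-1,2]$ onto $[0,1]$. Then $(K*x'')(t)=\int x''\,d\mu_t$. For $t\in T$, neither folding nor the replacement of indices in (5) enters the calculations below.

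By Taylor's formula and the definition of $p$, for either sign,
$$\Big|\sum_l\beta_lf(t\pm l\delta)-\int_0^1f(t\pm s\delta)\,ds\Big|\le C\delta^p\sup|f^{(p)}|.\tag{11}$$

*Case $h=0$, $h'=\delta$.* Put
$$y_k=(G_\varepsilon*x)(t_k-\delta/2)+\text{const},$$
with the constant chosen so that $(y_0+y_1)/2=x(0)$. By (9) this constant is $O(\varepsilon^2)$. Take $\nu_t=\mu_{\tau_k}$ for $t\in I_k$. With $W=U_\delta*G_\varepsilon*x'$ we have
$$\Delta y_k=W(t_k),\qquad \Delta^2y_k=(K*x'')(\tau_k).$$
So (a)–(c) follow from (7), (9) and (10).

Let $I_k\subset T$. The two positions in (d) are $y_{k+1}$ and $(K*x)(\tau_k)$, and both equal $x(\tau_k)+O(\varepsilon^2)$. The two velocities are $\sum_l\beta_lW(t_k+l\delta)$ and $\int_0^1W(t_k+s\delta)\,ds$. Since
$$|W^{(p)}|=|U_\delta*G_\varepsilon^{(p-1)}*x''|\le C\varepsilon^{1-p},$$
inequality (11) proves (d).

*Case $h=\delta$, $h'=0$.* Take $\nu_t=\mu_t$ and $y=K*x+\text{const}$, with $y(0)=x(0)$. Again the constant is $O(\varepsilon^2)$, and (a)–(c) follow from (7), (9) and (10).

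Fix $t\in T$. For $s\in I_k$ with $|s-t|\le2\varepsilon$,
$$x(s)-x_{k+1}=(s-\tau_k)x'(t)+O(\delta\varepsilon).$$
The function equal to $s-\tau_k$ on each $I_k$ is $\delta$-periodic with mean zero. Its convolution with $U_\delta$, and hence with $K$, vanishes. This proves the position estimate.

For the velocity, put $\Omega(s)=\int_s^{s+\delta}K(t-s')\,ds'$. The velocity component of $\hat z(t)$ is
$$\sum_k\Omega(t_k)\sum_l\beta_l\Delta x_{k+l}=\sum_k\Delta x_k\sum_l\beta_l\Omega(t_k-l\delta).$$
The function $x'$ is the piecewise linear interpolant of the values $\Delta x_k$. The integral of $K(t-\cdot)$ against the hat function at $t_k$ equals $\int_0^1\Omega(t_k-s\delta)\,ds$. The velocity difference is therefore $\sum_k\gamma_k\Delta x_k$, where
$$\gamma_k=\int_0^1\Omega(t_k-s\delta)\,ds-\sum_l\beta_l\Omega(t_k-l\delta).$$
Each of these two terms has sum one over $k$, so $\sum\gamma_k=0$. Also $\gamma_k=0$ unless $|t_k-t|\le(r+3)\varepsilon$, and (11) gives $|\gamma_k|\le C(\delta/\varepsilon)^{p+1}$. Consequently
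$$\Big|\sum_k\gamma_k\Delta x_k\Big|=\Big|\sum_k\gamma_k\big(x'(t_k)-x'(t)\big)\Big|\le C\,\frac\varepsilon\delta\Big(\frac\delta\varepsilon\Big)^{p+1}\varepsilon=C\delta^p\varepsilon^{1-p}.$$

In both cases $y$ is a $\Lambda$-arc by (a) and (b). ∎

**Theorem 3.1.** Let problem (1)–(3) be convex and regular, and let the stencil have order $p$. Then for all sufficiently small $\delta$, problem (4)–(6) is feasible and
$$|V_\delta-V_0|\le C\delta^{2p/(p+1)}.$$
If $F(x,u)$ is independent of $u$, then $|V_\delta-V_0|\le C\delta^2$.

**Proof.** In Lemma 3.1 take $\varepsilon=\delta\lceil\delta^{-1/(p+1)}\rceil$. Then $\delta^p\varepsilon^{1-p}\le\varepsilon^2\le4\delta^{2p/(p+1)}$, and
$$|Z_{h'}y-\hat z|\le C\varepsilon^2\quad\text{on }T.\tag{12}$$
If $F$ is independent of $u$, take $\varepsilon=\delta$ instead, and replace the velocity component of $\hat z$ by that of $Z_{h'}y$. This leaves $F(\hat z)$ unchanged, preserves (c), and again gives (12). In both cases it suffices to prove $|V_\delta-V_0|\le C\varepsilon^2$.

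By regularity $V_0$ is finite, and there are $\rho>0$ and a neighbourhood $\Gamma$ of $\{0,1\}$ in $[0,1]$ such that $B(Z_0\tilde x(t),5\rho)\subset\operatorname{dom}F$ on $\Gamma$. Consider any $h$-feasible arc $x$ with
$$B(Z_hx(t),2\rho)\subset\operatorname{dom}F\quad\text{on }\Gamma.\tag{13}$$
We claim that there are an $h'$-feasible arc $\hat x$ and $0<\lambda\le C\varepsilon^2$ with
$$\|Z_{h'}\hat x-Z_hx\|_\infty\le C\varepsilon,\qquad J(\hat x)\le(1-\lambda)J(x)+C\lambda.\tag{14}$$

Take $y$ from Lemma 3.1. Since the graph is closed and convex, (a) gives $y''\in F(\hat z)$. On $T$, set $a=0$ and $b=Z_{h'}y-\hat z$.

The complement of $T$ has length $O(\varepsilon)$ and lies in $\Gamma$. There, by (c), both $\hat z(t)$ and $Z_{h'}y(t)$ belong to $B(Z_hx(t),\rho)$. Set $b=0$, and let $y''-a$ be the projection of $y''$ onto $F(Z_{h'}y)$. Lemma 2.1 gives $|a|\le C\varepsilon$.

With $d=Z_0y(1)-Z_0x(1)$, we now have
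$$y''-a\in F(Z_{h'}y-b),\qquad\|a\|_1+\|b\|_\infty+|d|\le C\varepsilon^2.$$
Since $T$ is a union of cells, $a$ and $b$ are $h'$-functions. Lemma 2.3 proves (14).

Apply the claim to $\tilde x$. It yields a $\delta$-feasible arc $x^\delta$ with
$$V_\delta\le J(x^\delta)\le V_0+C\varepsilon^2,\qquad B(Z_\delta x^\delta(t),4\rho)\subset\operatorname{dom}F\ \text{ on }\Gamma.$$

Conversely, let $x$ be any $\delta$-feasible arc of finite cost. By convexity, $x^\circ=(x+x^\delta)/2$ is $\delta$-feasible and satisfies (13). The claim gives $V_0\le(1-\lambda)J(x^\circ)+C\lambda$, and hence $J(x^\circ)\ge V_0-C\varepsilon^2$. Therefore
$$J(x)\ge2J(x^\circ)-J(x^\delta)\ge V_0-C\varepsilon^2.$$
Taking the infimum over $x$ completes the proof. ∎

**Remark 3.1.** Part (ii) of Definition 1.1 cannot be omitted. Let $n=1$, and let $F(x,u)=[-1,1]$ for $u\le0$ and $F(x,u)=\emptyset$ otherwise. Take $M=\{0\}$, $N=\{-1/2\}$ and $\varphi=-u$. Part (i) holds and $V_0=0$. The central stencil permits $\Delta x_{m-1}=-\delta/2$ and $\Delta x_m=\delta/2$, so $V_\delta\le-\delta/2$.

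For the non-convex case, let $R_h=\{Z_0x(1):x\text{ is }h\text{-feasible}\}$.

**Theorem 3.2.** Suppose that Condition I holds and the stencil has order $p$. For sufficiently small $\delta$, the Hausdorff distance between $R_0$ and $R_\delta$ is at most $C\delta^{2p/(p+1)}$. It is at most $C\delta^2$ if $F$ is independent of $u$. The same bounds hold for $|V_\delta-V_0|$ if $\varphi$ is locally Lipschitz. Convexity of $M$, $N$ and $\varphi$ is not needed.

**Proof.** Let $\pi$ be the projection onto $B(0,5\Lambda)$. By (7), replacing $F$ by $F\circ\pi$ does not change the feasible arcs. In particular, Lemma 2.2 shows that $R_0$ and $R_\delta$ are nonempty.

Choose $\varepsilon$ as in Theorem 3.1 and apply Lemma 3.1 to an $h$-feasible arc $x$. For $|v^*|=1$, Jensen's inequality and (7) give
$$\langle y''(t),v^*\rangle\le\int H_F(Z_hx,v^*)\,d\nu_t\le H_F(\hat z(t),v^*)+\Lambda_1\int|Z_hx-\hat z(t)|^2\,d\nu_t,$$
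where the last integral is $O(\varepsilon^2)$. Thus $\operatorname{dist}(y'',F(\hat z))\le C\varepsilon^2$. If $F$ is independent of $u$, now modify $\hat z$ as before.

Using (12) on $T$ and (c) on its complement, we obtain
$$\int_0^1\operatorname{dist}\big(y'',F(Z_{h'}y)\big)\,dt\le C\varepsilon^2.$$
Lemma 2.2 and (b) give an $h'$-feasible arc whose terminal point is within $C\varepsilon^2$ of $Z_0x(1)$. This applies to both choices of $(h,h')$. The assertion about values follows because both reachable sets lie in $B(0,4\Lambda)$. ∎

## 4 Exactness of the Estimates for the Mayer Problem

We identify $\mathbb R^4$ with $\mathbb R\times\mathbb C\times\mathbb R$ and write $x=(x^{(1)},x^{(2)},x^{(3)})$. The first coordinate will measure time, the second will oscillate, and the third will accumulate the cost.

Let $\psi$ be a real function on $\mathbb R\times\mathbb C^2$ such that $L(t,\xi,w)=2t^2+\psi(t,\xi,w)$ is convex, with $|L|\le10^4$ for $|t|,|\xi|\le20$ and $|w|\le1$. Define
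$$F(x,u)=\big\{v:\ v^{(1)}=0,\ |v^{(2)}|\le1,\ |v^{(3)}|\le1,\ 10^4v^{(3)}\ge L(x^{(1)},u^{(2)},v^{(2)})\big\},$$
$$M=\{0\},\qquad N=\{(1,0,0)\},\qquad\varphi(x,u)=10^4u^{(3)}.\tag{15}$$
This problem is convex, with $\Lambda=2$ and $B(0,20)\subset\operatorname{dom}F$. By Lemma 2.1 and the concavity of $H_F(\cdot,v^*)$, it satisfies Condition I. By (7), it is regular whenever it has an optimal arc.

Every feasible arc has $x^{(1)}(t)=t$, and in the discrete case $x^{(1)}_{k+1}=\tau_k$. It is optimal to take $v^{(3)}=10^{-4}L$. Writing $u$ for the complex component of the velocity from now on, we obtain
$$V_0=\frac23+\inf_u\int_0^1\psi(t,u,u')\,dt,\qquad V_\delta=\frac23-\frac{\delta^2}6+\inf_u\Psi(u).\tag{16}$$
Here
$$\Psi(u)=\delta\sum_{k=0}^{m-1}\psi(\tau_k,\xi_k,w_k),\qquad \xi_k=\sum_l\beta_lu_{k+l},\qquad w_k=\frac{u_{k+1}-u_k}\delta.$$
The constraints are $u(0)=0$, $|u'|\le1$ in the first infimum, and $u_0=0$, $|w_k|\le1$ in the second.

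For $j\ge1$, let $E_j=[1/(j+1),1/j]$, with length $\ell_j=1/(j(j+1))$ and midpoint $s_j$. Given positive integers $n_j$, put
$$\varepsilon_j=\frac{\ell_j}{2\pi n_j},\qquad E_j'=\{s:|s-s_j|\le\ell_j/4\},\qquad \chi_j(s)=\Big(1-\frac{8|s-s_j|}{\ell_j}\Big)_+.$$
Define two complex functions by $\zeta(0)=Y(0)=0$ and
$$\zeta(s)=\varepsilon_j(e^{is/\varepsilon_j}-1),\qquad Y(s)=\varepsilon_j\chi_j(s)e^{is/\varepsilon_j}\qquad(s\in E_j).$$
Both vanish at the ends of every $E_j$. The function $\zeta$ is $1$-Lipschitz with $|\zeta|\le1/(2\pi)$, and $Y$ is $3$-Lipschitz with $|Y|\le1$. Our two choices of $\psi$ are
$$\begin{aligned}\psi^+(t,\xi,w)={}&\max_{0\le s\le1}\big\{|\xi-\zeta(s)|^2-(t-s)^2\big\}\\&+\sup_{j\ge1,\ s\in E_j'}\Big(\frac{\ell_j^2}{16}\,|\xi+\varepsilon_j+i\varepsilon_jw|-(t-s)^2\Big)_+,\\[4pt]
\psi^-(t,\xi,w)={}&\sup_s\big\{\operatorname{Re}\big(\overline{Y'(s)}\,\xi+\overline{Y(s)}\,w\big)-(t-s)^2\big\}.\end{aligned}$$
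The last supremum runs over the points of $(0,1)$ where $Y$ is differentiable.

Adding $t^2$ to any one of these three suprema makes it a supremum of convex functions of $(t,\xi,w)$. Hence $2t^2+\psi^\pm$ is convex. The required bound on $|L|$ follows from the bounds on $\zeta$ and $Y$.

**Lemma 4.1.** For both $\psi^+$ and $\psi^-$, problem (15) has an optimal arc and $V_0=2/3$.

**Proof.** Taking $s=t$ shows that $\psi^+\ge0$ for $t\in[0,1]$. We check that $\psi^+(t,\zeta(t),\zeta'(t))=0$ a.e. The first supremum vanishes because $\zeta$ is $1$-Lipschitz. In the second, $\zeta+\varepsilon_j+i\varepsilon_j\zeta'=0$ inside $E_j$. For $t\notin E_j$, this expression has modulus at most one, while $(t-s)^2\ge\ell_j^2/16$ for $s\in E_j'$. Thus $u=\zeta$ is optimal.

For $\psi^-$, taking $s=t$ gives
$$\int_0^1\psi^-(t,u,u')\,dt\ge\operatorname{Re}\big(\overline Yu\big)\Big|_0^1=0,$$
with equality for $u=0$. ∎

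The next lemma shows that the phase error of the scheme on a single interval $E_j$ changes the optimal value.

**Lemma 4.2.** For every stencil of order $p$ there are $c>0$ and $\theta_0\in(0,1)$, independent of the integers $n_j$, with the following property. If for some $j$
$$\delta\le\theta_0\varepsilon_j,\qquad\varepsilon_j^{p+1}\le\theta_0\ell_j\delta^p,\tag{17}$$
then problem (15) with $\psi=\psi^\pm$ satisfies
$$\pm(V_\delta-V_0)\ge c\,\ell_j^2\varepsilon_j^2-\delta^2/6.$$

**Proof.** We omit the index $j$ from $\varepsilon$, $\ell$ and $\chi$. Constants depend only on $\beta$, and in particular not on $\theta_0$. Put $\theta=\delta/\varepsilon$, $\chi_k=\chi(\tau_k)$ and
$$\sigma=\sum_l\beta_le^{il\theta}-\int_0^1e^{is\theta}ds=\sum_l\beta_le^{il\theta}+\frac i\theta(e^{i\theta}-1).$$
Since the order is exactly $p$, Taylor's formula gives $|\sigma|\ge\theta^p/C$ for small $\theta$. By (17),
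$$\varepsilon/\ell\le\theta_0\theta^p\le C\theta_0|\sigma|,\qquad\varepsilon\le\theta_0\ell.\tag{18}$$
Take $\theta_0$ so small that $\varepsilon/\ell\le|\sigma|$ and $(r+1)\delta\le\ell/16$. The function $\chi$ has integral $\ell/8$ and variation $2$, so
$$\delta\sum_k\chi_k\ge\ell/8-2\delta\ge\ell/16.\tag{19}$$

*The function $\psi^+$.* Let $(u_k)$ be any sequence allowed in (16). Put $\mathcal K=\{k:\tau_k\in E_j'\}$ and
$$f_k=\xi_k-\zeta(\tau_k),\qquad g_k=\xi_k+\varepsilon+i\varepsilon w_k.$$
All terms of $\Psi$ are nonnegative. Choosing $s=\tau_k$ in both suprema gives
$$\Psi\ge\delta\sum_{k\in\mathcal K}\Big(|f_k|^2+\frac{\ell^2}{16}|g_k|\Big).\tag{20}$$

If $\chi_k\ne0$, then $k+l\in\mathcal K$ for $|l|\le r$, and $\sum_l\beta_lw_{k+l}=(\xi_{k+1}-\xi_k)/\delta$. It follows that
$$\sum_l\beta_lg_{k+l}=\varepsilon\sigma e^{i\tau_k/\varepsilon}+\sum_l\beta_lf_{k+l}+\frac i\theta(f_{k+1}-f_k).$$
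Multiply by $\delta\chi_ke^{-i\tau_k/\varepsilon}$ and sum over $k$. After shifting indices, the coefficient of $\delta f_ke^{-i\tau_k/\varepsilon}$ is
$$\sum_l\beta_l\chi_{k-l}e^{il\theta}+\frac i\theta(\chi_{k-1}e^{i\theta}-\chi_k)=\sigma\chi_k+O(\varepsilon/\ell).$$
It is $O(|\sigma|)$ and vanishes outside $\mathcal K$. By (19), (20) and the Cauchy–Schwarz inequality,
$$\varepsilon|\sigma|\ell\le C\delta\sum_{\mathcal K}|g_k|+C|\sigma|\,\delta\sum_{\mathcal K}|f_k|\le C\ell^{-2}\Psi+C|\sigma|\sqrt{\ell\Psi}.$$
One of the last two terms is at least half of the left side. Hence
$$\Psi\ge c\min\{\varepsilon|\sigma|\ell^3,\ \varepsilon^2\ell\}\ge c\,\ell^2\varepsilon^2.$$

*The function $\psi^-$.* We construct a sequence with negative $\Psi$. Let $\hat\chi(s)$ equal one for $|s-s_j|\le\ell/4$, vanish for $|s-s_j|\ge3\ell/8$, and be affine on the two remaining intervals. Put $D=\ell\varepsilon^2$, define $A\in\mathbb C$ by $i\sigma A=De^{i\theta/2}$, and take
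$$u_k=A\hat\chi(t_k)e^{it_k/\varepsilon}.$$
By (18), $|A|\le C\theta_0\ell^2\varepsilon$. Therefore
$$|\xi_k|\le C\theta_0\ell^2\varepsilon,\qquad|w_k|\le C\theta_0\ell^2,\tag{21}$$
and the sequence is allowed in (16) when $\theta_0$ is small.

Let $\Theta_k(s)$ be the expression under the supremum in $\psi^-(\tau_k,\xi_k,w_k)$, and write $q=|s-\tau_k|$. If $q\ge\ell/16$, then (18) and (21) give, for small $\theta_0$,
$$\Theta_k(s)\le C\theta_0\ell^2-\ell^2/256\le-D.$$

Now let $q<\ell/16$. If $|\tau_k-s_j|>7\ell/16$, then $\xi_k=w_k=0$. If $3\ell/16<|\tau_k-s_j|\le7\ell/16$, then $Y(s)=Y'(s)=0$. In either case $\Theta_k(s)\le0$.

In the remaining case $|\tau_k-s_j|\le3\ell/16$, we have $s\in E_j$, and $\hat\chi=1$ at all nodes entering $\xi_k$ and $w_k$. Thus $\xi_k+i\varepsilon w_k=\sigma Ae^{it_k/\varepsilon}$, and
$$\begin{aligned}\overline{Y'(s)}\,\xi_k+\overline{Y(s)}\,w_k&=e^{-is/\varepsilon}\big[-i\chi(s)(\xi_k+i\varepsilon w_k)+\varepsilon\chi'(s)\xi_k\big]\\&=-D\chi(s)e^{i(\tau_k-s)/\varepsilon}+O(\theta_0D).\end{aligned}$$
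We have $D\le\varepsilon^2$, $D\le\theta_0^2\ell^2$, and
$$\chi(s)\cos(q/\varepsilon)\ge\chi_k-\frac{8q}\ell-\frac{q^2}{2\varepsilon^2}.$$
Consequently
$$\Theta_k(s)\le-D\chi_k+\frac{8Dq}\ell-\frac{q^2}2+C\theta_0D\le-D\chi_k+\frac{32D^2}{\ell^2}+C\theta_0D.$$

Combining the cases, $\psi^-(\tau_k,\xi_k,w_k)$ is at most $-D\chi_k+C\theta_0D$ when $|\tau_k-s_j|\le3\ell/16$, and is nonpositive otherwise. By (19), for small $\theta_0$,
$$\Psi\le-D\ell\big(\tfrac1{16}-C\theta_0\big)\le-\ell^2\varepsilon^2/32.$$
For both signs, the assertion now follows from (16) and Lemma 4.1. ∎

**Theorem 4.1.** For $n=4$, the following statements hold within the class of regular convex problems satisfying Condition I.

(a) There are two fixed problems, one for each sign, such that for every stencil of order $p$ and all sufficiently small $\delta$,
$$c\,\frac{\delta^{2p/(p+1)}}{|\ln\delta|^6}\le\pm(V_\delta-V_0)\le C\delta^{2p/(p+1)}.$$
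The positive constants and the threshold for $\delta$ depend on the stencil.

(b) Fix a stencil of order $p$, a sign, and a positive function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$. Then some problem satisfies
$$\pm(V_\delta-V_0)\ge\omega(\delta)\,\delta^{2p/(p+1)}$$
for infinitely many $\delta=1/m$.

**Proof.** Put $e_j(\delta)=(\theta_0\ell_j\delta^p)^{1/(p+1)}$. Suppose that
$$e_j(\delta)/6\le\varepsilon_j\le e_j(\delta).\tag{22}$$
Then $\delta/\varepsilon_j\le6(\delta/(\theta_0\ell_j))^{1/(p+1)}$, so (17) holds whenever $\delta/\ell_j$ is sufficiently small. Since $\ell_j^{2/(p+1)}\ge\ell_j$, Lemma 4.2 then gives
$$\pm(V_\delta-V_0)\ge c\,\ell_j^3\,\delta^{2p/(p+1)}-\delta^2/6.\tag{23}$$

For (a), take $n_j=2^j$, so that $\varepsilon_j\ge\varepsilon_{j-1}/6$ for $j\ge2$. Let $j$ be the least index with $\varepsilon_j\le e_j(\delta)$. Every index with $2^{-j}\le\theta_0\delta$ satisfies this inequality, so $2\le j\le C|\ln\delta|$ for small $\delta$. Minimality gives
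$$\varepsilon_j\ge\varepsilon_{j-1}/6>e_{j-1}(\delta)/6\ge e_j(\delta)/6,$$
which proves (22). Also $\ell_j\ge c|\ln\delta|^{-2}$, so (23) applies. Its last term is negligible because $2p/(p+1)<2$. This proves the lower bound, and the upper bound is Theorem 3.1.

For (b), choose for each $j$ a step $\delta_j<1/j$ and put $n_j=\lceil\ell_j/(2\pi e_j(\delta_j))\rceil$. If $\delta_j$ is sufficiently small in terms of $j$, then (22) and (23) hold at $\delta=\delta_j$, and the right side of (23) exceeds $\omega(\delta_j)\delta_j^{2p/(p+1)}$. These choices do not interfere with one another, because Lemma 4.2 places no restriction on the other intervals. ∎

Since the cost in (15) is linear, Theorem 4.1 also proves exactness of the general reachable-set estimate in Theorem 3.2. Adding idle coordinates extends the examples to every $n\ge4$. We make no claim of exactness for $n\le3$.

**Remark 4.1.** Smoothness of the optimal arc alone does not restore order two, and neither does smoothness of the adjoint arcs alone. For $\psi^-$, the polynomial $\tilde x(t)=(t,0,10^{-4}t^4/6)$ is optimal. For $\psi^+$ and $t\in[0,1]$, we have
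$$L(t',\xi,w)\ge2t^2+4t(t'-t)$$
for all $(t',\xi,w)$, with equality at $(t,\zeta(t),\zeta'(t))$. It follows that the Euler–Lagrange and transversality conditions of [3, Theorem 4.1] hold with the polynomial pair
$$v^*=0,\qquad x^*=(g,0,-10^4),\qquad g''=-4t,\quad g(1)=g'(1)=0.$$
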